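# TOTAL VARIATION REGULARIZATION AND ITS BOX CONSTRAINED PREDUAL ON ROUGH DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Kunisch identified total variation regularization on a simply connected planar Lipschitz domain as the Fenchel dual of a box constrained problem in $H_0(\mathrm{div})$. We show that on a bounded open set $\Omega\subset\mathbb R^d$, $d\ge2$, this duality holds for all data exactly when $H^1(\Omega)$ is dense in $W^{1,1}(\Omega)$. For a class of sets that includes all those with $\mathcal H^{d-1}(\partial\Omega)<\infty$, we compute the dual explicitly. It contains an additional jump term on a part $\Sigma$ of the boundary, which is detected by a pointwise conductance test. In this class the duality holds if and only if $\Sigma$ is purely unrectifiable. Examples show that both cases occur and that finite boundary measure cannot be replaced by $\sigma$-finite measure. Finally, on every bounded open set the duality is restored, with the same objective and constraints, by a domain-dependent weight in the norm of $H_0(\mathrm{div})$.

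**Key words.** total variation, predual, box constraints, nonsmooth domains, cracks, relaxation

**AMS subject classifications.** 49N15, 49J45, 46E35, 94A08

## 1. Introduction and notation

We consider the problem

$$\min\ \tfrac12\|Ku-f\|^2+\tfrac\alpha2\|u\|^2+\mathrm{TV}(u)\quad\text{over }u\in L^2(\Omega).\tag{1.1}$$

Here $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded and open, $\|\cdot\|$ is the $L^2$-norm, $f\in L^2(\Omega)$, $K\in\mathcal L(L^2(\Omega))$, and $\alpha\ge0$. The operator $B=\alpha I+K^*K$ is assumed to have a bounded inverse. The regularizer is $\mathrm{TV}(u)=\int_\Omega\varphi(x,Du)$ for $u\in BV(\Omega)$, and $+\infty$ otherwise. Throughout, $\varphi$ is continuous on $\mathbb R^d\times\mathbb R^d$, each $\varphi(x,\cdot)$ is a norm, and $c_0|\xi|\le\varphi(x,\xi)\le c_1|\xi|$ with $c_0>0$.

Let $Z(x)$ be the unit ball of the norm dual to $\varphi(x,\cdot)$. Let $H_0(\mathrm{div})$ be the closure of $C_c^\infty(\Omega)^d$ in $H(\mathrm{div})=\{p\in L^2(\Omega)^d:\operatorname{div}p\in L^2(\Omega)\}$. With $|v|_B^2=(v,B^{-1}v)$, the candidate for a predual of (1.1) is

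$$\min\ \tfrac12|\operatorname{div}p+K^*f|_B^2\quad\text{over }S=\{p\in H_0(\mathrm{div}):p(x)\in Z(x)\text{ a.e.}\}.\tag{1.2}$$

For $\varphi(x,\xi)=\beta|\xi|_{\ell^1}$ the constraints read $-\beta\le p_i\le\beta$. In this case, and for a simply connected Lipschitz domain in the plane, Hintermüller and Kunisch [17, Theorem 2.2] identify (1.1) as the Fenchel dual of (1.2). The solutions are then linked by

$$Bu^*=\operatorname{div}p^*+K^*f,\qquad \mathrm{TV}(u^*)=-(u^*,\operatorname{div}p^*).\tag{1.3}$$

We determine what becomes of this theorem when the boundary is not regular. There are three results.

- On any bounded open set, the theorem is equivalent to the density of $H^1(\Omega)$ in $W^{1,1}(\Omega)$ (Theorem 2.4).
- Suppose that $\mathcal H^{d-1}(\partial\Omega)<\infty$, or more generally that hypothesis (H) of section 3 holds. Then the dual of (1.2) is (1.1) with the additional term $\int_\Sigma|u^+-u^-|\varphi(x,\nu_u)\,d\mathcal H^{d-1}$. The set $\Sigma\subset\partial\Omega$ is defined by a pointwise test, and the theorem holds if and only if $\Sigma$ is purely unrectifiable (Theorem 3.1). This is our main result.
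- On any bounded open set, the theorem holds once $H_0(\mathrm{div})$ is replaced by a suitable weighted version of it (Theorem 4.1).

The additional term can change the solution completely. In section 5, problem (1.2) returns the image $0$, while the solution of (1.1) is as close to the datum as we please.

Let us compare with earlier work. The theorem of [17] rests on the density of $S_c=S\cap C_c^\infty(\Omega)^d$ in $S$. The argument given there projects test fields onto $S$, which need not preserve smoothness or compact support. A complete proof for Lipschitz domains is due to Hintermüller and Rautenberg [18], and the regularity required of variable bounds is studied further in [19]. Hintermüller, Holler, and Papafitsoros [16], building on [5], allow integrands that are only measurable in $x$, again on Lipschitz domains. Remark 4.2 carries their dual representation over to all bounded open sets. Weights that degenerate at a smooth boundary are treated in [10].

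On rough sets, Chen, Li, and Torres [7] prove Gauss–Green formulas for bounded fields, and (H) is modeled on their hypothesis. Sufficient conditions for the density of $H^1$ in $W^{1,1}$ are given in [14, 21, 22]. That this density can fail follows from the theory of removable sets [1, 15, 20]. We are not aware of an earlier formula for the dual of (1.2) when it fails, or of a necessary and sufficient pointwise condition for it on general sets with boundary of finite measure.

Section 2 treats duality on general open sets, and section 3 contains the explicit formula. Weighted and regularized problems follow in section 4, and examples in section 5.

We write $\mathcal H=\mathcal H^{d-1}$, $T_M$ for truncation at the levels $\pm M$, $\rho_\varepsilon$ for a standard mollifier, and $\tilde u$ for extension by zero. A set is *purely unrectifiable* if it meets every $C^1$ hypersurface in an $\mathcal H$-null set. For $BV$ functions we refer to [3]. If $m$ is an $\mathbb R^d$-valued Radon measure on an open set $U$, we put $|m|_\varphi=\varphi(x,dm/d|m|)\,|m|$. Then (see [2, 6])

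$$|m|_\varphi(U)=\sup\Big\{\int p\cdot dm:\ p\in C_c^\infty(U)^d,\ p(x)\in Z(x)\Big\}.\tag{1.4}$$

In particular, $u\mapsto|Du|_\varphi(U)$ is lower semicontinuous in $L^1$. Jensen's inequality and the continuity of $\varphi$ give

$$\limsup_{\varepsilon\to0}\int\psi\,\varphi(x,\rho_\varepsilon*m)\,dx\le\int\psi\,d|m|_\varphi\qquad\text{for }0\le\psi\in C_c(U).\tag{1.5}$$

Every continuous linear functional on $H(\mathrm{div})$ has the form $p\mapsto(v,\operatorname{div}p)+(g,p)$ with $v$ and $g$ in $L^2$. It vanishes on test fields exactly when $g=\nabla v$. Hence, on any open set, $p\in H(\mathrm{div})$ belongs to $H_0(\mathrm{div})$ if and only if

$$\int_\Omega(v\operatorname{div}p+p\cdot\nabla v)\,dx=0\tag{1.6}$$

for all $v\in H^1(\Omega)$. This is the weak form of the condition $p\cdot n=0$ used in [17].

## 2. The Fenchel dual on a general open set

For $\mathcal A\subset S$ let $\sigma_{\mathcal A}(u)=\sup_{p\in\mathcal A}(u,\operatorname{div}p)$. We first record the part of the argument of [17] that does not involve the boundary.

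**PROPOSITION 2.1.** *Let $\mathcal A=-\mathcal A\subset S$ be nonempty, convex, and closed in $H(\mathrm{div})$. Problem (1.2) with $\mathcal A$ in place of $S$ has a solution. Its Fenchel dual is (1.1) with $\sigma_{\mathcal A}$ in place of $\mathrm{TV}$, and this problem has a unique solution. The two minimal values add up to $\frac12\|f\|^2$. A pair $(u^*,p^*)\in L^2(\Omega)\times\mathcal A$ solves the two problems if and only if*

$$Bu^*=\operatorname{div}p^*+K^*f,\qquad\sigma_{\mathcal A}(u^*)=-(u^*,\operatorname{div}p^*).\tag{2.1}$$

*Proof.* The conjugate of the indicator function of $\mathcal A$, evaluated at $(-\operatorname{div})^*u$, is $\sigma_{\mathcal A}(u)$. Conjugating the quadratic term then gives the stated dual, up to sign and an additive constant. Denote the two objectives by $P(u)$ and $D(p)$. For $p\in\mathcal A$, expanding the square shows that

$$P(u)+D(p)-\tfrac12\|f\|^2=\tfrac12|Bu-\operatorname{div}p-K^*f|_B^2+\big[\sigma_{\mathcal A}(u)+(u,\operatorname{div}p)\big].\tag{2.2}$$

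Both terms on the right are nonnegative. Minimizing sequences for $D$ are bounded in $H(\mathrm{div})$, so a minimizer $p^*$ exists. The function $u^*=B^{-1}(\operatorname{div}p^*+K^*f)$ satisfies $(u^*,\operatorname{div}(p-p^*))\ge0$ for all $p\in\mathcal A$. Thus (2.2) vanishes at $(u^*,p^*)$, and the remaining assertions follow from (2.2). ∎

The dual of (1.2) is therefore governed by $R:=\sigma_S$. By (1.4), $\sigma_{S_c}=\mathrm{TV}$, and so $R\ge\mathrm{TV}$. To compare the two functionals, put

$$W=W^{1,1}(\Omega)\cap L^2(\Omega),\qquad S_W=\{p\in S:\ (1.6)\text{ holds for all }v\in W\}.$$

**LEMMA 2.2.** *The closure of $S_c$ in $H(\mathrm{div})$ is $S_W$. In particular, $\sigma_{S_W}=\mathrm{TV}$.*

*Proof.* The set $S_W$ contains $S_c$, and it is closed because $S$ is bounded in $L^\infty$. Consider a functional $\ell(p)=(u,\operatorname{div}p)+(g,p)$ with $s=\sup_{S_c}\ell<\infty$. By the separation theorem it suffices to show that $\ell\le s$ on $S_W$.

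Since $S_c$ contains all test fields with $|p|\le c_0$, we have $u\in BV(\Omega)$. By (1.4), $s=|m|_\varphi(\Omega)$ for $m=g\,dx-Du$. We use the Meyers–Serrin construction. Take a locally finite partition of unity $\zeta_i\in C_c^\infty(\Omega)$, and set

$$g_i=\zeta_ig+u\nabla\zeta_i,\qquad v=\sum_i\rho_{\varepsilon_i}*(\zeta_iu).$$

As $\sum_i g_i=g$,

$$g-\nabla v=\sum_i\rho_{\varepsilon_i}*(\zeta_im)+\sum_i(g_i-\rho_{\varepsilon_i}*g_i).$$

Given $\delta>0$, by (1.5) we can choose the $\varepsilon_i$ so small that $\|v-u\|\le\delta$ and $\int_\Omega\varphi(x,g-\nabla v)\,dx\le s+\delta$. Then $v\in W$, and for $p\in S_W$,

$$\ell(p)=(u-v,\operatorname{div}p)+\int_\Omega p\cdot(g-\nabla v)\,dx\le\delta\|\operatorname{div}p\|+s+\delta.$$

Let $\delta\to0$. ∎

The next lemma adapts an argument from [5] and [16, Proposition 3.4].

**LEMMA 2.3.** *For $u\in L^2(\Omega)$,*

$$R(u)=\min\Big\{\liminf_n\mathrm{TV}(u_n):\ u_n\in H^1(\Omega),\ u_n\to u\text{ in }L^2(\Omega)\Big\}.$$

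*If $|u|\le M$, one may require $|u_n|\le M$. Moreover, $R(T_Mu)\to R(u)$ as $M\to\infty$.*

*Proof.* The right-hand side is the lower semicontinuous envelope of a nonnegative sublinear functional. It is therefore the supremum of $(g,u)$ over all $g\in L^2(\Omega)$ with $(g,v)\le\mathrm{TV}(v)$ on $H^1(\Omega)$. By (1.6), every $g\in\operatorname{div}S$ has this property.

Conversely, for such a $g$ the map $\nabla v\mapsto(g,v)$ is well defined and linear on $\nabla H^1(\Omega)\subset L^1(\Omega)^d$. It is dominated by $\xi\mapsto\int_\Omega\varphi(x,\xi)\,dx$. The Hahn–Banach theorem gives a field $p$ with $p(x)\in Z(x)$ a.e. and $\int p\cdot\nabla v\,dx=(g,v)$ for all $v\in H^1(\Omega)$. Thus $g=\operatorname{div}(-p)$ and $-p\in S$. This proves the formula.

Truncation does not increase $\mathrm{TV}(u_n)$. This gives the second assertion and the inequality $R(T_Mu)\le R(u)$. The last assertion follows by lower semicontinuity. ∎

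We call a bounded open set $\Omega$ *admissible* if $H^1(\Omega)$ is dense in $W^{1,1}(\Omega)$.

**THEOREM 2.4.** *For a bounded open set $\Omega$ the following are equivalent.*

(a) *$\Omega$ is admissible.*

(b) *$S_c$ is dense in $S$.*

(c) *$R=\mathrm{TV}$ on $L^2(\Omega)$. That is, (1.1) is the Fenchel dual of (1.2), and the solutions are characterized by (1.3).*

(d) *For $K=I$, $\alpha=0$, every $f\in L^2(\Omega)$, and every solution $p^*$ of (1.2), the function $f+\operatorname{div}p^*$ solves (1.1).*

In particular, the validity of the duality does not depend on $\varphi$.

*Proof of Theorem 2.4.* (a)⇒(b). Let $p\in S$, and let $v\in W$ satisfy $|v|\le M$. Choose $v_n\in H^1(\Omega)$ converging to $v$ in $W^{1,1}$. Then $T_{M+1}v_n\to v$ in $W^{1,1}$ and in $L^2$, so (1.6) holds for $v$. By truncation it holds for all $v\in W$. Hence $S=S_W$, and Lemma 2.2 applies.

The implication (b)⇒(c) is immediate, and (c)⇒(d) follows from Proposition 2.1.

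(d)⇒(c). Let $p\in S$ and $f=-\operatorname{div}p$. Then $p$ solves (1.2), so $0$ solves (1.1). Proposition 2.1 with $\mathcal A=S_W$ gives $q\in S_W$ with $f+\operatorname{div}q=0$. Thus $\operatorname{div}S=\operatorname{div}S_W$, and $R=\mathrm{TV}$.

(c)⇒(a). By the Meyers–Serrin theorem and truncation, it suffices to approximate a bounded, locally Lipschitz $u\in W^{1,1}(\Omega)$. Lemma 2.3 gives $u_n\in H^1(\Omega)$ with $u_n\to u$ in $L^2$ and $\mathrm{TV}(u_n)\to\mathrm{TV}(u)$. For open $U\Subset\Omega$, lower semicontinuity on $U$ yields

$$\limsup_n\int_{\Omega\setminus U}\varphi(x,\nabla u_n)\,dx\le\int_{\Omega\setminus U}\varphi(x,\nabla u)\,dx.$$

Take $\eta\in C_c^\infty(\Omega;[0,1])$ with $\eta=1$ on $U$. The functions $v_n=\eta u+(1-\eta)u_n$ belong to $H^1(\Omega)$, and $v_n-u=(1-\eta)(u_n-u)$. Therefore

$$\limsup_n\|v_n-u\|_{W^{1,1}}\le\Big(1+\frac{c_1}{c_0}\Big)\int_{\Omega\setminus U}|\nabla u|\,dx.$$

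The right-hand side tends to $0$ as $U$ exhausts $\Omega$. ∎

*Remark 2.5.* Giacomini and Trebeschi [14, Theorem 3.8] proved that a bounded planar open set is admissible if its complement has at most countably many components. By Theorem 2.4, the Lipschitz assumption can thus be deleted from [17, Theorem 2.2].

## 3. The dual problem in the presence of cracks

In this section we assume the following.

**(H)** *There is an admissible bounded open set $O\supset\Omega$ such that $\mathcal H(\Gamma)<\infty$, where*

$$\Gamma=\Big\{x\in O\setminus\Omega:\ \limsup_{r\to0}r^{-d}|\Omega\cap B_r(x)|>0\Big\}.$$

Taking a large ball for $O$ shows that (H) holds whenever $\mathcal H(\partial\Omega)<\infty$. It also holds for an admissible set from which a relatively closed set of finite $\mathcal H$-measure has been removed. In that case the outer boundary may be fractal.

Define the *conductance* of $\Omega$ in $B_r(x)$ by

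$$\kappa(x,r)=r^{2-d}\inf\int_{\Omega\cap B_r(x)}|\nabla v|^2\,dy.$$

The infimum is taken over all $v\in H^1(\Omega\cap B_r(x))$ for which each of the sets $\{\tilde v\le0\}$ and $\{\tilde v\ge1\}$ occupies at least a quarter of the volume of $B_r(x)$. We set $\inf\emptyset=\infty$. If $B_r(x)\subset\Omega$, the conductance is a constant $\kappa_d$, which is positive by Poincaré's inequality. Put

$$\Sigma=\Big\{x\in\Gamma:\ \limsup_{r\to0}\kappa(x,r)>0\Big\}.$$

For bounded $u\in BV(\Omega)$, Lemma 3.2 below shows that $\tilde u\in BV(O)$. We write $u^\pm$ and $\nu_u$ for the traces and the normal of $\tilde u$ on its jump set $J_{\tilde u}$. The expression $|u^+-u^-|\varphi(x,\nu_u)$ is understood to be zero off that set. For unbounded $u$ it denotes the nondecreasing limit of the same expression for $T_Mu$, $M\in\mathbb N$.

**THEOREM 3.1.** *Assume* (H).

(i) *At $\mathcal H$-a.e. $x\in\Sigma$, the set $\Omega$ has density one and $\kappa(x,r)\to\kappa_d$ as $r\to0$. At $\mathcal H$-a.e. $x\in\Gamma\setminus\Sigma$, we have $\kappa(x,r)=o(r)$.*

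(ii) *The Fenchel dual of (1.2) is*

$$\min\ \tfrac12\|Ku-f\|^2+\tfrac\alpha2\|u\|^2+R(u)\quad\text{over }u\in BV(\Omega)\cap L^2(\Omega),$$

*where*

$$R(u)=\mathrm{TV}(u)+\int_\Sigma|u^+-u^-|\,\varphi(x,\nu_u)\,d\mathcal H.\tag{3.1}$$

*The solutions are characterized by (2.1) with $\mathcal A=S$.*

(iii) *The equivalent statements of Theorem 2.4 hold if and only if $\Sigma$ is purely unrectifiable.*

By (i), at almost every point a crack either insulates on small scales or offers asymptotically no resistance. This resembles the instability of capacity in potential theory [13]. A pure unrectifiability condition also appears in [12], for the different question of $W^{1,1}$-extension.

We prepare the proof with three lemmas.

**LEMMA 3.2.** *If $u\in BV(\Omega)$ and $|u|\le M$, then $\tilde u\in BV(O)$ and*

$$D\tilde u=Du+j(u)\,\mathcal H\llcorner\Gamma,$$

*where $j(u)=(u^+-u^-)\nu_u$ on $J_{\tilde u}\cap\Gamma$ and $j(u)=0$ elsewhere. The map $j$ is linear, and $|j(u)|\le2M$. For two bounded functions $u,v\in BV(\Omega)$, the vectors $j(u)$ and $j(v)$ are parallel $\mathcal H$-a.e.*

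*Proof.* By splitting $u$ into its positive and negative parts, we may assume $u\ge0$ for the first assertion. For $t>0$ let $E_t=\{u>t\}\subset\Omega$. Its essential boundary satisfies

$$\partial^eE_t\cap O\subset(\partial^eE_t\cap\Omega)\cup\Gamma.$$

For a.e. $t$ the right-hand side has finite $\mathcal H$-measure. Federer's criterion [11, section 5.11], applied locally, shows that $E_t$ then has finite perimeter in $O$, with perimeter measure $\mathcal H\llcorner\partial^eE_t$. The coarea formula gives $\tilde u\in BV(O)$ and

$$|D\tilde u|\llcorner(O\setminus\Omega)\le M\,\mathcal H\llcorner\Gamma.$$

Only the jump part of a $BV$ derivative can charge a set of finite $\mathcal H$-measure [3, section 3.9]. This proves the formula, from which linearity follows. The bound is clear. Finally, jump sets are countably rectifiable, and the normals of two such sets agree up to sign $\mathcal H$-a.e. on their intersection. ∎

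Next we collect all jumps that $H^1$ functions can make on $\Gamma$. Maximal jump sets of this kind are used in fracture mechanics [8]. Since $\mathcal H(\Gamma)<\infty$, we can choose $h_k\in H^1(\Omega)\cap L^\infty(\Omega)$, with $h_1=1$, so that the Borel set

$$J=\bigcup_k\,(J_{\tilde h_k}\cap\Gamma)$$

has maximal $\mathcal H$-measure among all countable unions of this form. Then

$$j(h)=0\quad\mathcal H\text{-a.e. on }\Gamma\setminus J,\qquad\text{for every }h\in H^1(\Omega)\cap L^\infty(\Omega).\tag{3.2}$$

**LEMMA 3.3.** *At $\mathcal H$-a.e. $x\in J$ we have $\kappa(x,r)=o(r)$. At $\mathcal H$-a.e. $x\in\Gamma\setminus J$, the set $\Omega$ has density one and $\kappa(x,r)\to\kappa_d$.*

*Proof.* By Lemma 3.2, $\Omega$ has finite perimeter in $O$. Hence its density is $\frac12$ or $1$ at $\mathcal H$-a.e. point of $\Gamma$. Almost every point of $\Gamma$ of density $\frac12$ is a jump point of $\tilde h_1$, and so lies in $J$ [3, Theorems 3.59 and 3.61].

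*Points of $J$.* If the density at $x$ is $\frac12$, the competitor $v=1$ gives $\kappa(x,r)=0$ for small $r$. Suppose that the density is one and that $\tilde h_k$ jumps at $x$, with traces $a\ne b$. For

$$v=3\,\frac{h_k-a}{b-a}-1,$$

the volume fractions of $\{\tilde v\le0\}$ and $\{\tilde v\ge1\}$ in $B_r(x)$ both tend to $\frac12$. Thus, for small $r$,

$$\kappa(x,r)\le\frac{9\,r^{2-d}}{(b-a)^2}\int_{\Omega\cap B_r(x)}|\nabla h_k|^2\,dy.$$

Since $|\nabla h_k|^2$ is integrable, the integral is $o(r^{d-1})$ for $\mathcal H$-a.e. $x$ [11, section 2.4.3].

*Points of $\Gamma\setminus J$.* At $\mathcal H$-a.e. such point $x$, the set $\Omega$ has density one and, by [11, section 2.3],

$$\mathcal H(J\cap B_r(x))=o(r^{d-1}).\tag{3.3}$$

Fix such an $x$. For the upper bound, let $v\in H^1(B_1(0))$ be a competitor for $\kappa_d$, truncated to $[0,1]$, and let $0<\delta<1$. The essential range of $v$ is an interval, so $|\{v\ge1-\delta\}|>|B_1|/4$. Transfer $v/(1-\delta)$ to $B_r(x)$ and restrict it to $\Omega$. Because $\Omega$ has density one at $x$, this is a competitor for $\kappa(x,r)$ when $r$ is small. Hence $\limsup_{r\to0}\kappa(x,r)\le\kappa_d$.

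For the lower bound we use a blow-up of the type introduced in [9]. Let $r$ be small, so that $B_r(x)\subset O$. Choose a competitor $v_r$ with values in $[0,1]$ and scaled energy at most $\kappa(x,r)+r$. For every $\eta\in C_c^\infty(B_r(x);[0,1])$, the function $\eta v_r$ belongs to $H^1(\Omega)\cap L^\infty(\Omega)$. Lemma 3.2 and (3.2) therefore show that, in $B_r(x)$,

$$D\tilde v_r=\widetilde{\nabla v_r}\,dy+m_r,\qquad|m_r|\le2\,\mathcal H\llcorner J.$$

Put $z_r(y)=\tilde v_r(x+ry)$ on $B_1(0)$. Then $Dz_r=g_r\,dy+m_r'$, where $\|g_r\|^2\le\kappa(x,r)+r$ and, by (3.3), $|m_r'|(B_1)\to0$.

Take radii along which $\kappa(x,r)$ tends to its lower limit. By compactness in $BV$, along a subsequence $z_r\to z$ in $L^1$ and a.e., and $g_r\rightharpoonup g$ in $L^2$. Thus $z\in H^1(B_1)$ and $\nabla z=g$. Up to a null set, $\{z=1\}$ contains the upper limit of the sets $\{z_r=1\}$, so its measure is at least $|B_1|/4$. The same holds for $\{z=0\}$. Consequently

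$$\kappa_d\le\|g\|^2\le\liminf_{r\to0}\kappa(x,r).\qquad∎$$

The third lemma says that a feasible field carries no flux through $J$. It uses the pairing of Anzellotti [4], whose relevant properties we derive in the proof.

**LEMMA 3.4.** *For $p\in S$ and bounded $u\in BV(\Omega)$,*

$$-(u,\operatorname{div}p)\le\mathrm{TV}(u)+\int_{\Gamma\setminus J}\varphi(x,j(u))\,d\mathcal H.$$

*Proof.* Since $p$ is a limit of test fields, $\tilde p\in H_0(\mathrm{div};O)$. It also satisfies the constraints on $O$. For $z\in BV(O)\cap L^\infty(O)$ and $\psi\in C_c^\infty(O)$ define

$$\langle\mu_z,\psi\rangle=-\int_Oz\operatorname{div}(\psi\tilde p)\,dx=\lim_{\varepsilon\to0}\int_O\psi\,\tilde p\cdot(\rho_\varepsilon*Dz)\,dx.$$

This is linear in $z$. By (1.5), $\mu_z$ is a measure with

$$|\mu_z|\le|Dz|_\varphi.\tag{3.4}$$

We first compute its total mass. As $O$ is admissible, Theorem 2.4 provides feasible test fields $p_n$ on $O$ that converge to $\tilde p$ in $H(\mathrm{div};O)$. For $0\le\psi\le1$,

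$$\Big|\int_Oz\operatorname{div}((1-\psi)p_n)\,dx\Big|\le\int_O(1-\psi)\,d|Dz|_\varphi.$$

Letting $n\to\infty$ and then $\psi\uparrow1$ gives

$$\mu_z(O)=-\int_Oz\operatorname{div}\tilde p\,dx.\tag{3.5}$$

Next, (1.6) with $v=\psi h_k$ shows that $\langle\mu_{\tilde h_k},\psi\rangle=\int_\Omega\psi\,p\cdot\nabla h_k\,dx$. Hence $\mu_{\tilde h_k}$ vanishes on $\Gamma$. By (3.4) and Lemma 3.2, $\mu_{\tilde u}\llcorner\Gamma=\theta\,\mathcal H\llcorner\Gamma$ for some function $\theta$. Applying (3.4) to $z=\tilde u-t\tilde h_k$, we obtain, outside one $\mathcal H$-null set,

$$|\theta|\le c_1|j(u)-t\,j(h_k)|\qquad\text{for all }t\in\mathbb Q,\ k\in\mathbb N.$$

At a.e. point of $J$, some $j(h_k)$ is nonzero and $j(u)$ is a multiple of it. Thus $\theta=0$ a.e. on $J$. By (3.4) and (3.5),

$$-(u,\operatorname{div}p)=\mu_{\tilde u}(O\setminus J)\le|D\tilde u|_\varphi(O\setminus J).$$

By Lemma 3.2 this is the claim. ∎

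*Proof of Theorem 3.1.* Lemma 3.3 shows that $\Sigma=\Gamma\setminus J$ up to an $\mathcal H$-null set. In particular $\Sigma$ is $\mathcal H$-measurable, and (i) holds.

For (ii), recall that $R\ge\mathrm{TV}$, so $R=\infty$ outside $BV(\Omega)$. By Proposition 2.1 it remains to prove (3.1). Suppose first that $u\in BV(\Omega)$ and $|u|\le M$. The right-hand side of (3.1) is then $|D\tilde u|_\varphi(O\setminus J)$, and Lemma 3.4 shows that it is an upper bound for $R(u)$.

For the converse, use Lemma 2.3 to choose $u_n\in H^1(\Omega)$ with $|u_n|\le M$, $u_n\to u$ in $L^2$, and $\mathrm{TV}(u_n)\to R(u)$. Let $N\subset J$ be compact. Lower semicontinuity on the open set $O\setminus N$, Lemma 3.2, and (3.2) give

$$|D\tilde u|_\varphi(O\setminus J)\le\liminf_n|D\tilde u_n|_\varphi(O\setminus N)\le R(u)+2Mc_1\mathcal H(J\setminus N).$$

The last term can be made arbitrarily small by inner regularity. This proves (3.1) for bounded $u$.

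For general $u\in BV(\Omega)\cap L^2(\Omega)$, apply the formula to $T_Mu$ and let $M\to\infty$. We have $R(T_Mu)\to R(u)$ by Lemma 2.3. Also $\mathrm{TV}(T_Mu)\to\mathrm{TV}(u)$, since $\mathrm{TV}$ is lower semicontinuous and does not increase under truncation. The integrals over $\Sigma$ converge by monotone convergence.

We turn to (iii). If $\Sigma$ is purely unrectifiable, it meets every jump set in a null set, and (3.1) gives $R=\mathrm{TV}$. Otherwise $\Sigma$ meets some $C^1$ graph in positive measure. A suitable piece $E$ of the subgraph is then a bounded Lipschitz domain with $\mathcal H(\Sigma\cap\partial E)>0$. Let $u=\chi_E|_\Omega\in BV(\Omega)$. Since $\Omega$ has density one a.e. on $\Sigma$, the function $\tilde u$ has a jump of height one a.e. on $\Sigma\cap\partial E$. Hence $R(u)>\mathrm{TV}(u)$. ∎

**COROLLARY 3.5.** *Assume* (H). *Suppose that, apart from a purely unrectifiable set, every point of $\Gamma$ at which $\Omega$ has density one lies in the relative interior of a $C^1$ hypersurface contained in $\mathbb R^d\setminus\Omega$. Then (1.1) is the Fenchel dual of (1.2), and (1.3) holds.*

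*Proof.* At such a point, the indicator function of one side of the hypersurface shows that $\kappa(x,r)=0$ for small $r$. Apply parts (i) and (iii) of Theorem 3.1. ∎

The hypersurfaces may be infinite in number, and they may intersect or touch in any manner.

## 4. Weighted and regularized problems

We now drop (H). If $\Omega$ is not admissible, no closed subspace of $H(\mathrm{div})$ containing the test fields restores the duality, because every such subspace contains $H_0(\mathrm{div})$. A change of norm does restore it. For a continuous weight $w\ge1$ on $\Omega$, let $V_w\subset H_0(\mathrm{div})$ be the Hilbert space obtained by completing $C_c^\infty(\Omega)^d$ in the norm

$$\Big(\int_\Omega w|p|^2\,dx+\|\operatorname{div}p\|^2\Big)^{1/2}.$$

**THEOREM 4.1.** *Let $\Omega$ be any bounded open set, and let $\delta>0$. There is a continuous $w\ge1$ with $\int_\Omega(w-1)\,dx<\delta$ such that the following holds for all $\varphi,K,\alpha,f$ as in section 1. The set $S\cap V_w$ equals $S_W$, and $S_c$ is dense in it in the norm of $V_w$. The problem*

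$$\min\ \tfrac12|\operatorname{div}p+K^*f|_B^2\quad\text{over }p\in V_w\text{ with }p(x)\in Z(x)\text{ a.e.}$$

*has a solution, its Fenchel dual is (1.1), and the solutions are characterized by (1.3).*

*Proof.* The space $W$ with the norm $\|v\|+\|\nabla v\|_{L^1}$ is separable. By the Meyers–Serrin construction it has a dense sequence $(v_k)$ of smooth functions. Set

$$w=1+\sum_ka_k|\nabla v_k|,$$

with $a_k>0$ so small that the series converges locally uniformly and has integral less than $\delta$. Then

$$\int_\Omega\frac{|\nabla v_k|^2}{w}\,dx\le\frac1{a_k}\int_\Omega|\nabla v_k|\,dx<\infty.$$

So for $v=v_k$ the left-hand side of (1.6) is continuous in $p\in V_w$, and it therefore vanishes on $V_w$. If $p\in V_w$ is bounded, (1.6) extends by density to all $v\in W$. Thus $S\cap V_w\subset S_W$.

Conversely, let $p\in S_W$. By Lemma 2.2 there are $p_n\in S_c$ with $p_n\to p$ in $H(\mathrm{div})$ and a.e. Since $|p_n|\le c_1$ and $w\in L^1(\Omega)$, dominated convergence gives $p_n\to p$ in the norm of $V_w$. The remaining statements follow from Proposition 2.1 with $\mathcal A=S_W$. ∎

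*Remark 4.2.* Let $\psi(x,\xi)$ be measurable in $x$ and a seminorm in $\xi$, with $\psi(x,\xi)\le C|\xi|$. The Hahn–Banach argument of Lemma 2.3 applies to $\psi$, with $W$ in place of $H^1(\Omega)$. By Theorem 4.1, the bounded fields in $H(\mathrm{div})$ that satisfy (1.6) on $W$ are exactly the bounded elements of $V_w$. Hence the $L^2$-relaxation of $\int_\Omega\psi(x,\nabla v)\,dx$ from $W$ is

$$u\mapsto\sup\{(u,\operatorname{div}p):\ p\in V_w,\ p(x)\cdot\xi\le\psi(x,\xi)\text{ for a.e. }x\text{ and all }\xi\}.$$

This extends the $L^2$ case of [16, (1.6)] to all bounded open sets. On admissible sets one can take $w=1$.

The $H_0^1$-smoothing proposed in [17, section 3] also selects the correct solution, provided the constraints are imposed exactly.

**COROLLARY 4.3.** *Let $\Omega$ be any bounded open set. For $c>0$ let $p_c$ minimize*

$$\tfrac1{2c}\|\nabla p\|^2+\tfrac12|\operatorname{div}p+K^*f|_B^2\quad\text{over }S\cap H_0^1(\Omega)^d.$$

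*As $c\to\infty$, $B^{-1}(\operatorname{div}p_c+K^*f)$ converges in $L^2(\Omega)$ to the solution $u^*$ of (1.1).*

*Proof.* Approximate $p\in S\cap H_0^1(\Omega)^d$ in $H^1$ by test fields, and truncate their components at $\pm(c_1+1)$. The resulting fields are Lipschitz, compactly supported, and uniformly bounded, and they converge to $p$ in $H^1$. Passing to the limit in (1.6) shows that $p\in S_W$. Hence $S_c\subset S\cap H_0^1(\Omega)^d\subset S_W$, and

$$\limsup_{c\to\infty}D(p_c)\le\inf_{S_c}D=\min_{S_W}D.$$

Now apply (2.2) with $\mathcal A=S_W$, $u=u^*$, and $p=p_c$. ∎

## 5. Examples

We use cracks of Cantor type, which are classical in the study of removable sets [1, 15, 20]. Let $Q=(0,1)\times(-1,1)$, with coordinates $(s,t)$. For $n\ge1$ let $Y_n$ be the set of the $2^{n-1}$ odd multiples of $\ell_n=2^{-n}$ in $(0,1)$. The intervals $I_y=(y-\ell_n,y+\ell_n)$, $y\in Y_n$, partition $(0,1)$ up to a finite set.

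Choose $\varepsilon_n>0$ with $\varepsilon=\sum_n\varepsilon_n\le\frac18$, and put

$$G=\bigcup_n\bigcup_{y\in Y_n}(y-\varepsilon_n\ell_n,\ y+\varepsilon_n\ell_n),\qquad F=(0,1)\setminus G,\qquad\Omega=Q\setminus(F\times\{0\}).$$

We call the intervals forming $G$ holes. Their total length is at most $\varepsilon$. Hypothesis (H) holds with $O=Q$ and $\Gamma=F\times\{0\}$.

**PROPOSITION 5.1.** *If $\sum_n2^n/\log(1/\varepsilon_n)<\infty$, then $\mathcal H(\Sigma)=0$ and $\Omega$ is admissible. Otherwise $H^1(\Omega)=H^1(Q)$, $\Sigma=\Gamma$ up to a null set, and $\Omega$ is not admissible.*

*Proof.* Put $\lambda_n=1/\log(1/\varepsilon_n)$.

Suppose that the series converges. Then $\sum_n\sqrt{\varepsilon_n}<\infty$. For $y\in Y_n$ let $\eta_y$ be the radial logarithmic cutoff about $(y,0)$ that equals $1$ up to radius $\varepsilon_n\ell_n$ and $0$ beyond radius $\sqrt{\varepsilon_n}\,\ell_n$. Its Dirichlet integral is $4\pi\lambda_n$. Hence, for each $N\ge1$,

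$$\eta=\sup\{\eta_y:\ y\in Y_n,\ n>N\}\in H^1(Q).$$

Let $\zeta$ be the distance to the finitely many holes with $n\le N$. The trace of $\zeta(1-\eta)$ vanishes on $G$, so $h=\zeta(1-\eta)\chi_{\{t>0\}}$ belongs to $H^1(\Omega)$. This function jumps on all of $\Gamma$ except a set of length at most $\sum_{n>N}\sqrt{\varepsilon_n}$. Letting $N\to\infty$, we obtain $\mathcal H(\Gamma\setminus J)=0$ from (3.2). Thus $\mathcal H(\Sigma)=0$.

Suppose that the series diverges, and let $v\in H^1(\Omega)$. The function $z(s,t)=v(s,t)-v(s,-t)$ belongs to $H^1((0,1)^2)$, and its trace $z_0$ at $t=0$ vanishes on $G$. For $y\in Y_n$ consider the sector

$$\Delta_y=\{(s,t):\ |s-y|<t,\ |(s-y,t)|<\ell_n/2\}.$$

These sectors are pairwise disjoint over all generations. Indeed, if $y\in Y_n$ and $y'\in Y_m$ with $m\ge n$, a common point forces $|y-y'|<\ell_m$, and so $y=y'$.

Let $a_y$ be the mean of $z$ over the outer arc of $\Delta_y$. Let $U_y$ be the upper half-disc of radius $\varepsilon_n\ell_n$ about $(y,0)$. Integrate radially from radius $\varepsilon_n\ell_n$ to $\ell_n/2$. On $U_y$, where $z$ vanishes along the diameter, use the trace and Friedrichs inequalities. This gives

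$$a_y^2\le\frac C{\lambda_n}\int_{\Delta_y}|\nabla z|^2+C\int_{U_y}|\nabla z|^2.$$

The half-discs of a single generation are disjoint. With $\lambda_n'=\min(\lambda_n,2^{-n})$ we conclude that

$$\sum_n\lambda_n'\sum_{y\in Y_n}a_y^2\le C\|\nabla z\|^2.\tag{5.1}$$

The trace and Poincaré inequalities also give

$$\int_{I_y}|z_0-a_y|^2\,ds\le C\ell_n\int_{I_y\times(0,\ell_n)}|\nabla z|^2.$$

Hence $2^{1-n}\sum_{y\in Y_n}a_y^2\to\|z_0\|^2$. Since $\sum_n2^n\lambda_n'=\infty$, (5.1) forces $z_0=0$. Thus $v\in H^1(Q)$ and $\mathcal H(J)=0$. So $\Sigma=\Gamma$ up to a null set, and Theorem 3.1(iii) applies. ∎

*Example 1 (loss of the image).* Take $\varepsilon_n=\varepsilon/(n(n+1))$, for which the series diverges. Let $\varphi=\beta|\cdot|_{\ell^1}$, $K=I$, $\alpha=0$, and $f=\beta\operatorname{sign}t$. Since $H^1(\Omega)=H^1(Q)$, the field

$$p=(0,\ \beta(1-|t|))\tag{5.2}$$

satisfies (1.6) and belongs to $S$. As $\operatorname{div}p=-f$, it solves (1.2), and the reconstructed image $f+\operatorname{div}p$ is $0$. On the other hand, comparison with $f$ shows that the solution of (1.1) satisfies

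$$\|u^*-f\|^2\le2\,\mathrm{TV}(f)=4\beta^2|G|\le2\varepsilon\|f\|^2.$$

Here $\varepsilon$ can be arbitrarily small. By Fubini's theorem, the same happens on $\Omega\times(0,1)^{d-2}$ in every dimension.

*Example 2 ($\sigma$-finite boundary).* From the planar domain of Example 1, remove in addition the slits

$$\{b\}\times[-8\ell_n,8\ell_n],\qquad n\ge4,\quad b\in\ell_n\mathbb Z\cap(0,1),\quad\operatorname{dist}(b,F)\le\ell_n.$$

The slits accumulate only on $\overline F\times\{0\}$. The remaining set $\Omega'$ is therefore open, and its boundary lies in countably many segments. We claim that the set $\Sigma$ associated with $\Omega'$ and $O=Q$ is countable, although $\Omega'$ is not admissible.

At a relative interior point of a slit, $\kappa$ vanishes for small $r$. Now let $x=(s,0)$ with $s\in F$, and let $r$ be small. Choose $n$ with $r\le8\ell_n<2r$, and $b\in\ell_n\mathbb Z$ with $|b-s|\le\ell_n<r/4$. The slit at $b$ cuts $B_r(x)$ into two parts, each of area at least $\pi r^2/4$. Again $\kappa(x,r)=0$. So $\Sigma$ contains at most the tips of the slits.

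Next let $v\in H^1(\Omega')$, and define $z$ as above. Its limit $z_0(s)$ as $t\downarrow0$ exists along a.e. vertical line and vanishes a.e. on $G$. For $y\in Y_n$, $n\ge4$, the slits based in $I_y$ reach at most the height $8\ell_n$. Hence $I_y\times(8\ell_n,9\ell_n)\subset\Omega'$. Let $a_y$ now denote the mean of $z$ over this rectangle. Poincaré's inequality on the rectangle and integration along vertical lines give

$$\int_{I_y}|z_0-a_y|^2\,ds\le C\ell_nE_y,\qquad E_y=\int_{\Omega'\cap(I_y\times(0,1))}|\nabla z|^2.$$

Restricting the integral on the left to the hole about $y$ yields $a_y^2\le CE_y/\varepsilon_n$. Summing over $y\in Y_n$, we find

$$\|z_0\|^2\le C\,\frac{\ell_n}{\varepsilon_n}\,\|\nabla z\|^2\to0\qquad\text{as }n\to\infty.$$

Thus $v(s,\cdot)\in H^1(-1,1)$ for a.e. $s$. Integration by parts in $t$ shows that the field (5.2) satisfies (1.6) on $\Omega'$. The computation of Example 1 now contradicts statement (d) of Theorem 2.4. Consequently, parts (ii) and (iii) of Theorem 3.1 become false if $\Gamma$ is only required to have $\sigma$-finite measure.

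## 6. Conclusions

On a bounded open set, the constrained problem in $H_0(\mathrm{div})$ is a predual of total variation regularization exactly when $H^1$ is dense in $W^{1,1}$. Under (H), and in particular for boundaries of finite measure, the only obstruction is a rectifiable piece of crack across which $H^1$ functions cannot jump. The dual then charges jumps on that piece at the full rate. Without (H) we give no pointwise criterion, and Example 2 shows that the conductance test does not provide one. The weighted predual and the constrained $H_0^1$-smoothing nevertheless recover the solution of (1.1) on every bounded open set.
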